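\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\best}{best}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}

\title{Nonlinear GMRES and GMRES on Linear Systems:\\ A Short Proof of Equivalence up to Stagnation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greif and He [SIAM J. Matrix Anal. Appl., 47, 2026] showed that full nonlinear GMRES (NGMRES), applied to the Richardson iteration for an invertible linear system, reproduces GMRES up to and including the first step at which GMRES stagnates. Over the same range, full Anderson acceleration gives the images of the GMRES iterates under the fixed-point map, and NGMRES with any window size $m\geq1$ also reproduces GMRES if the matrix is symmetric or shifted skew-symmetric. We give a short, self-contained proof of all three statements. It consists of one observation about a leading coefficient and one application of the Pythagorean theorem, and it never examines the least-squares coefficients of the methods.
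\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\mathbb{R}^{n\times n}$ be invertible and let $b\in\mathbb{R}^n$. The solution $x^*$ of $Ax=b$ is the fixed point of the Richardson map
\begin{equation}\label{eq:q}
q(x)=x-r(x),\qquad\text{where}\quad r(x)=Ax-b.
\end{equation}
We compare GMRES \cite{SS} with two methods for accelerating the iteration of $q$: nonlinear GMRES (NGMRES) \cite{WO} and Anderson acceleration (AA) \cite{And}. Throughout, arithmetic is exact, $\|\cdot\|$ is the 2-norm, and all methods start from the same point $x_0$, with $r_0=r(x_0)$.

The $k$th GMRES iterate minimizes $\|r(x)\|$ over
\[
\X_k=x_0+\K_k,\qquad \K_k=\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\},\qquad \K_0=\{0\}.
\]
NGMRES($m$) sets $u_0=x_0$ and $m_k=\min\{k,m\}$, and computes
\begin{equation}\label{eq:NG}
u_{k+1}=q(u_k)+\sum_{i=0}^{m_k}\beta_i\big(q(u_k)-u_{k-i}\big),
\end{equation}
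where the $\beta_i$ minimize $\big\|r(q(u_k))+\sum_{i=0}^{m_k}\beta_i\big(r(q(u_k))-r(u_{k-i})\big)\big\|$. Full NGMRES takes $m_k=k$. Full AA sets $u_0=x_0$ and computes
\begin{equation}\label{eq:AA}
u_{k+1}=q(u_k)+\sum_{i=1}^{k}\gamma_i\big(q(u_k)-q(u_{k-i})\big),
\end{equation}
where the $\gamma_i$ minimize $\big\|r(u_k)+\sum_{i=1}^{k}\gamma_i\big(r(u_k)-r(u_{k-i})\big)\big\|$.

We reserve $x_k$ and $r_k=r(x_k)$ for the GMRES iterates and residuals. The iterates of full NGMRES, NGMRES($m$), and full AA are written $x_k^{NG}$, $x_k^{NG(m)}$, and $x_k^A$. The equivalences below concern an integer $k_0\geq1$ such that
\begin{equation}\label{eq:H}
\|r_k\|<\|r_{k-1}\|\qquad\text{for }0<k<k_0.
\end{equation}

Under this condition, Walker and Ni \cite{WN} proved that $x_{j+1}^A=q(x_j)$ for $j\leq k_0$; see also Potra and Engler \cite{PE}. Greif and He \cite[Theorems 2.6 and 3.6]{GH} proved the corresponding results for NGMRES. For the full method, they quote two results of \cite{WN} and build a Krylov basis by an induction that is interleaved with the iteration. For the windowed method, they derive orthogonality relations among the residuals, use them to match entries of the normal equations for different window sizes, and pad the solution of the smallest system with zeros. He \cite{He} carries these arguments over to preconditioned iterations.

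A second route passes through the CROP method \cite{ZWJO}, which on linear problems is NGMRES with the window index shifted by one. Wan and Mi\k{e}dlar \cite{WM} describe CROP by minimization over affine spaces, as we do here. They identify its full version with AA and GMRES, and its truncated version with Orthomin. One can then appeal to the classical fact that Orthomin(1) agrees with the untruncated generalized conjugate residual method for symmetric and shifted skew-symmetric matrices \cite{EES,IV}. That fact rests in turn on an analysis of search directions and their recurrence coefficients.

This note gives a direct proof that needs neither the normal equations nor an intermediate algorithm, and that quotes no result from these papers. For invertible $A$, under \eqref{eq:H} and for $0\leq j\leq k_0$, we show that:
\begin{enumerate}[(i)]
\item $x_j^{NG}=x_j$ and $x_{j+1}^A=q(x_j)$;
\item $x_j^{NG(m)}=x_j$ for every $m\geq1$, if $A$ is symmetric or shifted skew-symmetric.
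\end{enumerate}
The two underlying ideas are known. That a GMRES step which makes progress supplies a new Krylov direction is the basis of \cite{WN,PE,GH}. Moving $A$ across an inner product is the standard source of short recurrences \cite{EES,FM}, and it appears in \cite[Lemma 3.7]{GH}. Our contribution is an argument in which these two ideas, each used once, do all the work. A single lemma about GMRES alone describes the search spaces of all the methods, and the Pythagorean theorem then removes the iterates that lie outside the window.

Section~\ref{sec:full} proves (i). Section~\ref{sec:window} proves (ii) and records two by-products. Section~\ref{sec:con} concludes.

\section{Comparison of full AA, full NGMRES, and GMRES}\label{sec:full}

Write $\aff(\cdot)$ for the affine hull. Since $A$ is invertible, $r$ maps a nonempty affine set $\mathcal S$ bijectively onto an affine set, and the latter has exactly one point nearest to the origin. Thus $\mathcal S$ has exactly one point of least residual norm, which we call $\best\mathcal S$. For GMRES, $r(\X_k)=r_0+A\K_k$, so
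\begin{equation}\label{eq:G}
x_k=\best\X_k\qquad\text{and}\qquad r_k\perp A\K_k.
\end{equation}

The maps $r$ and $q$ commute with affine combinations. The quantity minimized in \eqref{eq:NG} is therefore $\|r(u_{k+1})\|$. Likewise, \eqref{eq:AA} reads $u_{k+1}=q(y)$ with $y=u_k+\sum_i\gamma_i(u_k-u_{k-i})$, and the quantity minimized is $\|r(y)\|$. Hence the two methods are
\begin{align}
\text{NGMRES:}\qquad u_{k+1}&=\best\aff\big(u_{k-m_k},\dots,u_k,q(u_k)\big),\label{eq:NGaff}\\
\text{full AA:}\qquad u_{k+1}&=q\big(\best\aff(u_0,\dots,u_k)\big).\label{eq:AAaff}
\end{align}
In particular, the iterates are unique even when the coefficients $\beta_i$ or $\gamma_i$ are not.

The following lemma gives two ways of passing from one GMRES search space to the next.

\begin{lemma}\label{lem:step}
Let $A$ be invertible and let \eqref{eq:H} hold. Then
\begin{align}
\X_k&=\aff(\X_{k-1},x_k), & 0&<k<k_0,\label{eq:step1}\\
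\X_{k+1}&=\aff\big(\X_k,q(x_k)\big), & 0&\leq k<k_0.\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
For $k=0$, \eqref{eq:step2} holds because $q(x_0)=x_0-r_0$. For $0<k<k_0$, write
\[
x_k=y+cA^{k-1}r_0,\qquad y\in\X_{k-1}.
\]
By \eqref{eq:H}, $x_k$ has a smaller residual than every point of $\X_{k-1}$, so $c\neq0$. Adjoining $x_k$ to $\X_{k-1}$ thus adjoins the direction $A^{k-1}r_0$, which is \eqref{eq:step1}. Next,
\[
q(x_k)=\big(x_k-r(y)\big)-cA^kr_0,
\]
and $x_k-r(y)\in\X_k$ because $r(y)\in r_0+A\K_{k-1}\subseteq\K_k$. Adjoining $q(x_k)$ to $\X_k$ thus adjoins the direction $A^kr_0$, which is \eqref{eq:step2}.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.6]{GH}, \cite[Theorem 2.2]{WN}}]\label{thm:full}
Let $A$ be invertible and let \eqref{eq:H} hold. Then $x_j^{NG}=x_j$ and $x_{j+1}^A=q(x_j)$ for $0\leq j\leq k_0$.
\end{theorem}

\begin{proof}
Let $0\leq k<k_0$. Starting from $\X_0=\{x_0\}$, Lemma~\ref{lem:step} gives
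\[
\X_{k+1}=\aff\big(x_0,\dots,x_k,q(x_k)\big)=\aff\big(x_0,q(x_0),\dots,q(x_k)\big).
\]
If full NGMRES has produced $x_0,\dots,x_k$, then by \eqref{eq:NGaff} and the first equality it next produces $\best\X_{k+1}=x_{k+1}$. If full AA has produced $x_0,q(x_0),\dots,q(x_k)$, then by \eqref{eq:AAaff} and the second equality it next produces $q(x_{k+1})$. Since $x_0^{NG}=x_0^A=x_0$ and $x_1^A=q(x_0)$, both claims follow by induction.
\end{proof}

\section{Equivalence of windowed NGMRES and GMRES}\label{sec:window}

We turn to the main theorem.

\begin{theorem}[{\cite[Theorem 3.6]{GH}}]\label{thm:main}
Let $A$ be invertible and let \eqref{eq:H} hold. Suppose that $A^T=A$, or that $A=\alpha I+S$ with $\alpha\in\mathbb{R}$ and $S^T=-S$. Then, for every $m\geq1$ and $0\leq j\leq k_0$,
\[
x_j^{NG(m)}=x_j\qquad\text{and}\qquad x_{j+1}^A=q\big(x_j^{NG(m)}\big)=x_j^{NG(m)}-r\big(x_j^{NG(m)}\big).
\]
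\end{theorem}

The idea is that the window omits only an earlier Krylov subspace, and a correction from that subspace can only increase the residual.

\begin{proof}
By Theorem~\ref{thm:full}, it suffices to prove the first identity. Suppose that NGMRES($m$) has produced $x_0,\dots,x_k$, with $k<k_0$. We must show that it next produces $x_{k+1}$. If $k\leq m$, the step is one of full NGMRES and Theorem~\ref{thm:full} applies. Otherwise, put $\ell=k-m$. The next iterate is $\best\W$, where
\[
\W=\aff\big(x_\ell,\dots,x_k,q(x_k)\big).
\]
Lemma~\ref{lem:step} and $\X_\ell=x_\ell+\K_\ell$ give
\begin{equation}\label{eq:split}
\X_{k+1}=\aff\big(\X_\ell,x_{\ell+1},\dots,x_k,q(x_k)\big)=\W+\K_\ell.
\end{equation}

Let $w\in A\K_\ell$. By \eqref{eq:G}, $w$ is orthogonal to $r_\ell,\dots,r_k$. Since $A^T$ equals $A$ or $2\alpha I-A$, and $\ell<k$, we have
\begin{equation}\label{eq:adj}
A^Tw\in A\K_k.
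\end{equation}
Hence $w$ is also orthogonal to $r(q(x_k))=r_k-Ar_k$, because $(Ar_k)^Tw=r_k^TA^Tw=0$ by \eqref{eq:G}. Taking affine combinations, we obtain $r(y)\perp A\K_\ell$ for every $y\in\W$, and so
\[
\|r(y+z)\|^2=\|r(y)\|^2+\|Az\|^2\qquad\text{for all }y\in\W,\ z\in\K_\ell.
\]
The minimum is attained at $y=\best\W$ and $z=0$. By \eqref{eq:split}, $\best\W=\best\X_{k+1}=x_{k+1}$.
\end{proof}

\begin{remark}
The statements in \cite{GH} also assume $x_0\neq x^*$ and $r_{k_0-1}\neq0$. We do not need these conditions, since \eqref{eq:G}--\eqref{eq:AAaff} define the iterates for all $k$ and keep them at $x^*$ once it is reached.
\end{remark}

The proof has two immediate by-products. The first involves the condition on $A^T$ that is familiar from the work of Faber and Manteuffel \cite{FM}.

\begin{corollary}\label{cor:poly}
Let $A$ be invertible, let \eqref{eq:H} hold, and let $m\geq1$. If $A^T=p(A)$ for a real polynomial $p$ of degree at most $m$, then $x_j^{NG(m)}=x_j$ for $0\leq j\leq k_0$.
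\end{corollary}

\begin{proof}
The structure of $A$ was used only for \eqref{eq:adj}, which now follows from $p(A)A\K_{k-m}\subseteq A\K_k$.
\end{proof}

The second describes what happens after stagnation. This behavior is shown for AA in \cite{PE}, and for NGMRES on one example in \cite[Example 5.2]{GH}.

\begin{corollary}\label{cor:stag}
Let $A$ be invertible, let \eqref{eq:H} hold, and suppose that $\|r_{k_0}\|=\|r_{k_0-1}\|$. Then $x_j^{NG}=x_{k_0-1}$ for all $j\geq k_0-1$. The same holds for $x_j^{NG(m)}$ under the assumptions of Theorem~\ref{thm:main} or Corollary~\ref{cor:poly}.
\end{corollary}

\begin{proof}
Uniqueness of $\best\X_{k_0}$ gives $x_{k_0}=x_{k_0-1}$, so NGMRES repeats this iterate. Whenever $u_{k+1}=u_k$ in \eqref{eq:NGaff}, the next search space lies inside the current one and contains its best point $u_{k+1}$. Hence $u_{k+2}=u_{k+1}$, and induction completes the proof.
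\end{proof}

The range $j\leq k_0$ therefore cannot be enlarged in general. For $A=\operatorname{diag}(1,-1)$ and $r_0=(1,1)^T$, we have $r_0^TAr_0=0$ and $\K_2=\mathbb{R}^2$. GMRES gives $x_1=x_0$ and $x_2=x^*$, whereas Corollary~\ref{cor:stag} with $k_0=1$ shows that NGMRES never leaves $x_0$.

\section{Concluding remarks}\label{sec:con}

Each hypothesis of Theorem~\ref{thm:main} has one role. Invertibility makes the best point of an affine set unique. The strict decrease \eqref{eq:H} makes the coefficient $c$ in Lemma~\ref{lem:step} nonzero. Symmetry or shifted skew-symmetry gives the inclusion \eqref{eq:adj}. The argument concerns exact arithmetic only; it does not address the effect of rounding errors on nearly rank-deficient least-squares problems, where \cite{GH} reports small differences between the methods.

\end{document}
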